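# Optimal Asymptotic Covariance in Differentially Private Distributed Linear Estimation with a Logarithmic Budget

Claude

*Autonomous unpublished manuscript*

**Abstract** A network that keeps publishing estimates keeps spending privacy budget. This paper determines the exact asymptotic accuracy obtainable with a pure differential privacy budget of $(c+o(1))\ln t$ up to time $t$. The observation model is linear, the noise has a known smooth density, and the regressors are known and bounded, with a limiting information rate. An eavesdropper sees all messages. Adjacent streams may differ at every time $t$ in one agent's measurement, by at most $\delta_t$, where $\sqrt t\,\delta_t\to\infty$. First, a family of private, asymptotically normal algorithms is constructed. Then it is shown that no algorithm, however nonlinear or interactive, improves on this family over an open set of parameters. For a parameter in $\mathbb R^n$, a bounded asymptotic variance is possible exactly when $c>n/2$, and its least value is given by an explicit convex program that does not involve $\delta_t$. Accuracy refers to the limit law of the normalized error, rather than to its untruncated second moment.

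**Keywords** Asymptotic efficiency, Cramér–Rao bound, differential privacy, distributed parameter estimation.

## 1 Introduction

In distributed parameter estimation, agents that each observe part of an unknown vector exchange messages in order to learn all of it. Without a privacy requirement the limit of accuracy is well understood: distributed algorithms can match the asymptotic covariance of a centralized estimator [1, 2].

The messages, however, reveal the measurements behind them. Differential privacy [3, 4] bounds this disclosure by a budget. Since estimation continues indefinitely, the relevant budget is the one accumulated over the whole measurement stream.

Wang, Tan and Zhang [5] exhibited two extremes of the resulting tradeoff. With stochastic approximation step-sizes, their algorithm can reach mean-square error $O(1/t)$, but its budget grows linearly in $t$. With exponentially decreasing step-sizes, the budget is finite but an error remains. This leaves the question of the best accuracy that a given growth of the budget permits.

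Several lines of work bear on this question. Convergence with a finite budget was obtained in [6] under a more restrictive adjacency relation. Ke, Wang and Zhang [7] sought bounds without unspecified constants, and found a Cramér–Rao bound, attained for Gaussian noise, when privacy is measured by Fisher information. Kent, Berrett and Yu [8] showed that finitely many users who protect their whole samples with a fixed budget cannot estimate consistently. Continual user-level mean estimation with a curator is studied in [9]. For a single release under a bit budget, Cai and Wei [10] found the minimax rate up to constants, and separated a localization cost from a refinement cost. To our knowledge, the exact tradeoff for the problem in [5] has not been determined.

In this paper, we determine it for budgets $(c+o(1))\ln t$, under Assumptions A1)–A4) below. These require a connected graph, known smooth noise, bounded regressors with a limiting information rate, and adjacency radii much larger than $t^{-1/2}$. Write the information rate of agent $i$ as $J_i=A_i^{\rm T}A_i$. For $c>n/2$, the least trace of the asymptotic covariance is

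$$R^*(c)=\min_{\sum_iB_iA_i=I}\left\{\sum_{i=1}^N\|B_i\|_F^2+\frac{\big(\sum_{i=1}^N\|B_i\|_*\big)^2}{2c-n}\right\},\tag{1}$$

where $\|\cdot\|_*$ is the nuclear norm. For $c\le n/2$ no bounded value is possible. Minimizing the first term alone gives the classical Cramér–Rao bound. The contributions, all under these assumptions, are as follows.

1) We construct algorithms that converge almost surely and are asymptotically normal at rate $t^{-1/2}$. Their budget is logarithmic even when entire streams are replaced (Theorems 4.2 and 4.6).

2) We prove a matching matrix lower bound for all algorithms whose messages are visible to the eavesdropper (Theorem 4.11). It requires neither linearity nor unbiasedness, and it yields (1) (Theorem 4.12).

3) We show that the tradeoff does not depend on the adjacency radius. Hiding changes just above the scale $t^{-1/2}$ costs, to first order, as much as hiding arbitrary changes. Below that scale the cost disappears (Remark 4.13).

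Several tools come from earlier work. The link between privacy budgets and information or communication appears in [11, 12]. The split of information into a parameter part and a noise part comes from the Gaussian CEO problem [13] and its causal version [14]. Our bound on the noise part is a sequential rate-distortion calculation, as in [15]. We also use conditional scores [16] and the van Trees argument [17]. Stopping on accumulated privacy loss [18, 19] and mixing with a data-independent output (see, e.g., [20]) are known devices.

## 2 Preliminaries

### 2.1 Notations

For symmetric matrices, $\ge$ and $>$ denote the semidefinite and definite orders. The Euclidean, $\ell_1$, Frobenius and nuclear norms are $\|\cdot\|$, $\|\cdot\|_1$, $\|\cdot\|_F$ and $\|\cdot\|_*$. Convergence in law is written $\Rightarrow$.

Relative entropy, mutual information and differential entropy are $\mathsf D$, $\mathsf I$ and $\mathsf h$, in nats. We use their chain rules, data processing and the Gaussian maximum-entropy bound. We also use that $\mathsf D$ is jointly lower semicontinuous under weak convergence [21].

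### 2.2 Graph Theory

The agents are the nodes $1,\dots,N$ of an undirected graph. A message crosses one edge per time step. In a connected graph, relaying delivers it to every agent within $N$ steps.

## 3 Problem Formulation

### 3.1 Observation Model

At times $t=1,2,\dots$, agent $i$ observes

$$y_i(t)=H_i(t)\theta+\omega_i(t)\in\mathbb R^{m_i},$$

where $\theta\in\mathbb R^n$ is unknown. We assume the following.

**A1)** The graph is connected.

**A2)** The noises are independent over $i$ and $t$. Each $\omega_i(t)$ has mean zero, finite variance and a known density $f_i={\rm e}^{-V_i}$, where $V_i\in C^3$ has bounded second and third derivatives.

Let $\psi_i=\nabla V_i$ and $\mathcal I_i=\mathbb E[\psi_i(\omega_i)\psi_i(\omega_i)^{\rm T}]$.

**A3)** The matrices $H_i(t)$ are deterministic, known and bounded. For some $\gamma\in(0,1)$,

$$\sum_{\tau\le t}H_i^{\rm T}(\tau)\mathcal I_iH_i(\tau)=tJ_i+O(t^{1-\gamma}),\qquad \ker J_i\subseteq\ker H_i(t),\qquad J:=\sum_iJ_i>0.$$

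Gaussian and logistic noises satisfy A2). Jointly observable regressors that are constant, periodic or trigonometric polynomials satisfy A3). No individual $J_i$ needs to be invertible.

Write $J_i=A_i^{\rm T}A_i$, where $A_i\in\mathbb R^{r_i\times n}$ has full row rank. Then $H_i(t)=\Phi_i(t)A_i$ with $\Phi_i(t)$ bounded. Stack $y_i,\omega_i,\psi_i,A_i$ into $Y,\omega,\psi,A$. Put $\Phi={\rm diag}\{\Phi_i\}$, $\mathcal I={\rm diag}\{\mathcal I_i\}$, $f=\prod_if_i$, $m=\sum_im_i$ and $r=\sum_ir_i$. Then

$$Y(t)=\Phi(t)A\theta+\omega(t),\qquad \sum_{\tau\le t}\Phi^{\rm T}(\tau)\mathcal I\Phi(\tau)=tI+O(t^{1-\gamma}).\tag{2}$$

By A2), uniformly in $x$,

$$f(x-b)/f(x)=\exp\big(b^{\rm T}\psi(x)+O(\|b\|^2)\big).\tag{3}$$

The left side has mean one under $f$. Hence $\psi(\omega)$ has mean zero and all exponential moments. Integration by parts gives $\mathbb E\nabla\psi(\omega)=\mathcal I$.

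### 3.2 Differential Privacy

In an *algorithm*, finitely many messages are sent at each time, in a fixed order, with silence counted as a message. Each message takes values in a standard Borel space. It is a measurable function of the sender's measurements so far, its private random seed and earlier messages. The seeds are independent of each other and of the data.

The eavesdropper sees the list $\Pi(t)$ of all messages up to time $t$. The published estimate $\hat\theta(t)$ is a function of $\Pi(t)$.

**Definition 3.1** (Adjacency) Given radii $\delta_t\in(0,\infty]$, two streams $Y$ and $Y'$ are adjacent if, at each time $t$, they differ in at most one agent's measurement and $\|Y(t)-Y'(t)\|_1\le\delta_t$.

For $\delta_t\equiv\delta$, this is the relation of [5] applied at every time. We only require:

**A4)** $\sqrt t\,\delta_t\to\infty$.

**Definition 3.2** (Privacy rate) The budget $\varepsilon(t)$ is the least number such that

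$$\mathbb P\{\Pi(t)\in\Upsilon\mid Y\}\le{\rm e}^{\varepsilon(t)}\,\mathbb P\{\Pi(t)\in\Upsilon\mid Y'\}$$

for all adjacent $Y,Y'$ and all measurable $\Upsilon$. The privacy rate is $\limsup_{t\to\infty}\varepsilon(t)/\ln t$.

**Definition 3.3** (Asymptotic risk) For a weight matrix $W\ge0$,

$$R_W(\theta)=\lim_{M\to\infty}\limsup_{t\to\infty}\mathbb E_\theta\min\big\{t(\hat\theta(t)-\theta)^{\rm T}W(\hat\theta(t)-\theta),\,M\big\}.$$

**Remark 3.4** If $\sqrt t(\hat\theta(t)-\theta)\Rightarrow\mathcal N(0,\Sigma)$, then $R_W(\theta)={\rm tr}(W\Sigma)$, the usual measure of asymptotic efficiency [22]. Our lower bounds also apply to the untruncated mean-square error. Our upper bounds do not, since that error is sensitive to events of vanishing probability.

**The objective** is to find the best asymptotic risks at each finite privacy rate, together with algorithms that attain them.

## 4 The DP-LF Algorithm

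This section presents a differentially private likelihood-filter (DP-LF) algorithm and proves its optimality. Agents broadcast local estimates with Gaussian noise. A stopping rule bounds the likelihood of their messages from above, and a decoy mode bounds it from below.

The design parameter is $Q={\rm diag}\{Q_1,\dots,Q_N\}\ge0$, with blocks of sizes $r_i$. Define

$$F(Q)=A^{\rm T}Q(I+Q)^{-1}A,\qquad c(Q)=\tfrac12(n+{\rm tr}\,Q).\tag{4}$$

Call $Q$ *admissible* if $F(Q)>0$. Fix such a $Q$ and put $\Sigma=F(Q)^{-1}$.

After an orthogonal change of coordinates in each $\mathbb R^{r_i}$, we may take $Q$ diagonal, with entries $q_j$. Let $\alpha_j^{\rm T}$ be row $j$ of $A$, and let $\kappa_j=q_j/(1+q_j)$. Only coordinates with $q_j>0$ are used. Let $\mathcal S_i$ be the set of those belonging to agent $i$. Agents with no such coordinate only relay messages. Put

$$c_i=\frac12\sum_{j\in\mathcal S_i}\big(q_j+\kappa_j\alpha_j^{\rm T}\Sigma\alpha_j\big).$$

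Since $\sum_j\kappa_j\alpha_j\alpha_j^{\rm T}=\Sigma^{-1}$, we have $\sum_ic_i=c(Q)$.

Let $t_k=\lceil{\rm e}^{\sqrt k}\rceil+k$ and $h_k=t_k/t_{k-1}-1\sim1/(2\sqrt k)$. The step-sizes, noise variances and thresholds are

$$g_{j,k}=\frac{(1+q_j)h_k}{1+(1+q_j)h_k},\qquad \sigma_{j,k}^2=\frac1{q_jg_{j,k}t_k},\qquad b_{i,k}=c_i\ln t_k+(\ln t_k)^{0.9}.$$

**Local estimation** Let $\bar a(t)$ be the minimum-norm least-squares estimate of $A\theta$, regarded as a free vector in (2). Set

$$a(t)=\bar a(t)+\frac1t\sum_{\tau\le t}\Phi^{\rm T}(\tau)\,\psi\big(Y(\tau)-\Phi(\tau)\bar a(t)\big).$$

Because $\Phi$ is block diagonal, each agent computes its own coordinates $a_j(t)$ from its own data.

Communication is organized in *attempts* $p=1,2,\dots$, each consisting of *rounds* $k=1,2,\dots$. Every attempt uses fresh randomness and starts from $v_{j,0}=0$ and $\hat\theta_0=0$. At its start, each agent privately becomes a *decoy* with probability $1/(2N)$, and is *truthful* otherwise.

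**Message passing** In round $k$, all agents know the predictions

$$\hat a_{j,k}=\kappa_jv_{j,k-1}+(1-\kappa_j)\alpha_j^{\rm T}\hat\theta_{k-1}.$$

Let the $\nu_{j,k}$ be independent standard normal variables.

- A decoy agent $i$ sends the stop symbol $\perp$ with probability $1/(k+1)$. Otherwise it sends $z_{j,k}=\hat a_{j,k}+\sigma_{j,k}\nu_{j,k}$ for $j\in\mathcal S_i$.
- A truthful agent $i$ draws $z_{j,k}=a_j(t_k)+\sigma_{j,k}\nu_{j,k}$ for $j\in\mathcal S_i$, and computes
$$\Lambda_{i,k}=\sum_{l\le k}\sum_{j\in\mathcal S_i}\frac{(z_{j,l}-\hat a_{j,l})^2-(z_{j,l}-a_j(t_l))^2}{2\sigma_{j,l}^2}.$$
It sends the drawn values if $\Lambda_{i,k}\le b_{i,k}+p$, and sends $\perp$ otherwise.

**Estimation update** If some agent sent $\perp$, the attempt ends. Otherwise every agent computes

$$v_{j,k}=v_{j,k-1}+g_{j,k}(z_{j,k}-v_{j,k-1}),\qquad \hat\theta_k=\Sigma\sum_j\kappa_j\alpha_jv_{j,k}.\tag{5}$$

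The published $\hat\theta(t)$ is the most recently computed $\hat\theta_k$, and is zero initially.

**Schedule** Round $k$ starts as soon as round $k-1$ is over and $t\ge t_k$. It lasts $N$ steps, during which its messages are relayed. Put

$$\eta_i(p,k)=b_{i,k}+p+\ln\big(2Nk(k+1)\big),$$

and let $k_p$ be the last round of attempt $p$. Attempt $p$ starts at the first time $t$ after attempt $p-1$ at which

$$\sqrt{\ln t}\ge p+\sum_{p'<p}\sum_i\eta_i(p',k_{p'}).\tag{6}$$

**Remark 4.1** The schedule is chosen for the asymptotic analysis. The waiting times in (6) can be very long, and no finite-time accuracy is claimed.

### 4.1 Privacy Analysis

**Theorem 4.2** *Replacing the whole stream of agent $i$ by any other stream changes the probability of any event of $\Pi(t)$ by a factor of at most $\exp\big(c_i\ln t+O((\ln t)^{0.9})\big)$. Consequently, for all radii $\delta_t$,*

$$\varepsilon(t)\le c(Q)\ln t+O\big((\ln t)^{0.9}\big).$$

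*Proof* Timing and relayed copies are determined by the original messages, so it suffices to consider those. Given the earlier messages, use as reference measure for agent $i$ in round $k$ the law $\bigotimes_{j\in\mathcal S_i}\mathcal N(\hat a_{j,k},\sigma_{j,k}^2)$ plus a unit mass at $\perp$. These measures do not involve the data.

With respect to them, the density of the messages is a product with one factor for each agent and attempt. Only the factors of agent $i$ involve its stream.

Consider such a factor for an attempt $p$ that has reached round $k$. It is a mixture of a decoy term, with weight $1/(2N)$, and a truthful term.

- If the agent's last message is numerical, the decoy term is $1/(k+1)$. The truthful term is ${\rm e}^{\Lambda_{i,k}}$ if all $k$ threshold tests are passed, and zero otherwise.
- If its last message is $\perp$, the decoy term is $1/(k(k+1))$. The truthful term is at most ${\rm e}^{\Lambda_{i,k-1}}$ if the first $k-1$ tests are passed, and zero otherwise.

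For every stream, the factor therefore lies between $1/(2Nk(k+1))$ and ${\rm e}^{b_{i,k}+p}$. A change of stream alters its logarithm by at most $\eta_i(p,k)$.

Let round $k$ of attempt $p$ be the last round started by time $t$. By (6), the total change is at most

$$\sqrt{\ln t}+b_{i,k}+\ln\big(2Nk(k+1)\big).$$

Since $t_k\le t$ and $k\le(\ln t)^2$, the first claim follows. Changing the agents' streams one after another gives the second. ∎

### 4.2 Convergence Analysis

We need three lemmas. The first is Yurinskii's coupling.

**Lemma 4.3** (see [23, Chapter 10]) *Let $S$ be a finite sum of independent centered vectors in $\mathbb R^r$ whose third absolute moments add up to $\beta<\infty$. For each $x>0$, $S$ can be coupled with a centered Gaussian vector $G$ of the same covariance so that*

$$\mathbb P\{\|S-G\|>3x\}\le C_0B\big(1+|\ln B|/r\big),\qquad B=\beta rx^{-3},$$

*where $C_0$ is a universal constant.*

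**Lemma 4.4** *Under A2) and A3), there are $\gamma'\in(0,1/2)$ and, on an enlarged probability space, a standard Brownian motion $\mathcal B$ in $\mathbb R^r$ such that*

$$a(t_k)=A\theta+\mathcal B(t_k)/t_k+O\big(t_k^{-1/2-\gamma'}\big)\quad\text{a.s.}$$

*Proof* Let $S(t)=\sum_{\tau\le t}\Phi^{\rm T}(\tau)\psi(\omega(\tau))$. By Kolmogorov's strong law, for every $\epsilon>0$, almost surely

$$\bar a(t)-A\theta=O(t^{-1/2+\epsilon}),\qquad \frac1t\sum_{\tau\le t}\Phi^{\rm T}\nabla\psi(\omega)\Phi=I+O(t^{-\gamma}+t^{-1/2+\epsilon}).$$

The second derivatives of $\psi$ are bounded. Taylor's formula therefore gives $a(t)=A\theta+S(t)/t+O(t^{-1/2-\gamma'})$ for small $\gamma'>0$.

Apply Lemma 4.3 independently to the increments $S(t_k)-S(t_{k-1})$, with $x=t_k^{0.4}$. Then $B=O(t_k^{-0.2})$, so the failure probabilities are summable.

By (2), the $k$th Gaussian vector has covariance $(t_k-t_{k-1})I+O(t_k^{1-\gamma})$. It can thus be coupled to a Brownian increment with root-mean-square error $O(t_k^{(1-\gamma)/2})$. By Chebyshev's inequality and the Borel–Cantelli lemma,

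$$S(t_k)-\mathcal B(t_k)=O\big(kt_k^{0.4}+k^2t_k^{(1-\gamma)/2}\big)\quad\text{a.s.}$$

Since $k\le(\ln t_k)^2$, the claim follows after decreasing $\gamma'$. ∎

An *unfiltered run* is an attempt in which all agents are truthful and the threshold test is ignored.

**Lemma 4.5** *Under A2) and A3), an unfiltered run has the following properties.*

(i) *$\hat\theta_k\to\theta$ a.s., and $\sqrt{t_k}(\hat\theta_k-\theta)\Rightarrow\mathcal N(0,\Sigma)$ conditionally on any fixed event of positive probability.*

(ii) *$\Lambda_{i,k}=c_i\ln t_k+O((\ln t_k)^{0.8})$ a.s.*

*Proof* We first build an exactly Gaussian version of the errors. Fix a coordinate $j$ and omit its index. With an additional standard normal variable $\nu_0$, put

$$x_k=\mathcal B_j(t_k)/t_k,\qquad w_0=x_0+(qt_0)^{-1/2}\nu_0,\qquad w_k=(1-g_k)w_{k-1}+g_k(x_k+\sigma_k\nu_k).$$

The differences $x_{l-1}-x_l$, $l\le k$, are independent of each other and of $(x_l)_{l\ge k}$. Also,

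$$w_k-x_k=(1-g_k)\big[(w_{k-1}-x_{k-1})+(x_{k-1}-x_k)\big]+g_k\sigma_k\nu_k.$$

Hence $w_k-x_k$ is independent of $(x_l)_{l\ge k}$. By induction its variance is $1/(qt_k)$, because

$$\frac1{qt_{k-1}}+\frac1{t_{k-1}}-\frac1{t_k}=\frac1{(1-g_k)qt_k},\qquad g_k^2\sigma_k^2=\frac{g_k}{qt_k}.$$

Consequently,

$$\mathbb Ew_k^2=\frac1{\kappa t_k},\qquad \mathbb E[w_kx_l]=\frac1{t_l}\quad(l\ge k).\tag{7}$$

Since $(1-g_k)(1+h_k)=1-\kappa g_k$, the recursion can also be written as

$$t_kw_k=(1-\kappa g_k)\,t_{k-1}w_{k-1}+\kappa g_k\cdot\frac{t_k(x_k+\sigma_k\nu_k)}\kappa,\tag{8}$$

which is a convex combination. This has two consequences. First, subtracting (8) from the same recursion for $v_k-\alpha^{\rm T}\theta$ and using Lemma 4.4 gives

$$v_k-\alpha^{\rm T}\theta-w_k=O\big(t_k^{-1/2-\gamma'}\big)\quad\text{a.s.}\tag{9}$$

Second, let $U$ be any linear function of the Gaussian variables up to round $k$. For $l\ge k$ we have $t_l\mathbb E[Ux_l]=\mathbb E[U\mathcal B_j(t_k)]$. Thus (7) and (8) give

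$$|\mathbb E[Ux_l]|+|\mathbb E[Uw_l]|\le C\,(\mathbb EU^2)^{1/2}\sqrt{t_k}\,/\,t_l.\tag{10}$$

(i) Put $\bar w_k=\Sigma\sum_j\kappa_j\alpha_jw_{j,k}$. Different coordinates are independent, so (7) gives $\sqrt{t_k}\,\bar w_k\sim\mathcal N(0,\Sigma)$. As $\sum_k1/t_k<\infty$, we have $\bar w_k\to0$ a.s.

By (10), $\sqrt{t_k}\,\bar w_k$ is asymptotically independent of any finite set of the Gaussian variables. The conditional probability of any event, given all these variables, can be approximated in $L^1$ by functions of finitely many of them. So $\sqrt{t_k}\,\bar w_k$ is asymptotically independent of every fixed event. Together with (9), this proves (i).

(ii) With $d_{j,k}=(a_j(t_k)-\hat a_{j,k})/\sigma_{j,k}$,

$$\Lambda_{i,k}=\sum_{j\in\mathcal S_i}\sum_{l\le k}\big(\tfrac12d_{j,l}^2+d_{j,l}\nu_{j,l}\big).$$

Omit $j$ again and let $\chi=\alpha^{\rm T}\Sigma\alpha$. By Lemma 4.4 and (9), $d_k=d_k^\circ+O(t_k^{-\gamma'})$ a.s., where

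$$\sigma_kd_k^\circ=x_k-\kappa w_{k-1}-(1-\kappa)\alpha^{\rm T}\bar w_{k-1}.$$

By (7), $t_k$ times the variance of the right side equals

$$1-2\big[\kappa+\kappa(1-\kappa)\chi\big]+(1+h_k)\big[\kappa+2\kappa(1-\kappa)\chi+(1-\kappa)^2\chi\big].$$

This is $1-\kappa+(1-\kappa)^2\chi+O(h_k)$. Moreover, $\sigma_k^{-2}=q(1+q)h_kt_k(1+O(h_k))$. Therefore

$$\mathbb E(d_k^\circ)^2=(q+\kappa\chi)h_k+O(h_k^2),\qquad \sum_{l\le k}\mathbb E(d_l^\circ)^2=(q+\kappa\chi)\ln t_k+O(\ln k).$$

By (10), $(\mathbb E[d_k^\circ d_l^\circ])^2\le Ch_kh_lt_k/t_l$ for $k\le l$. The variables are jointly Gaussian and $\sum_{k\le l}h_kt_k=O(t_l)$. Hence $\sum_{l\le k}(d_l^\circ)^2$ has variance $O(\ln t_k)$.

Along $k=M^4$, a deviation of $M^{1.6}$ from the mean thus has probability $O(M^{-1.2})$, which is summable. Between consecutive such indices the sum is monotone and its mean grows by $O(M)$. Since also $\sum_l(d_l-d_l^\circ)^2<\infty$, we get

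$$\sum_{l\le k}d_l^2=(q+\kappa\chi)\ln t_k+O\big((\ln t_k)^{0.8}\big)\quad\text{a.s.}$$

In particular, $\sum_ld_l^2/(\ln t_l)^{1.6}<\infty$. Given the measurements, $d_l$ depends only on the noise of earlier rounds. Martingale convergence and Kronecker's lemma give $\sum_{l\le k}d_l\nu_l=o((\ln t_k)^{0.8})$. Summing over $j\in\mathcal S_i$ proves (ii). ∎

**Theorem 4.6** *Suppose A1)–A3) hold and $Q$ is admissible. For every $\theta\in\mathbb R^n$, the DP-LF algorithm satisfies*

$$\hat\theta(t)\to\theta\quad\text{a.s.},\qquad \sqrt t\,(\hat\theta(t)-\theta)\Rightarrow\mathcal N\big(0,F(Q)^{-1}\big).$$

*Proof* Generate the randomness of all attempts in advance. The noise of attempt $p$ defines an unfiltered run, for which

$$G_p=\max_i\sup_k(\Lambda_{i,k}-b_{i,k})$$

is finite a.s. by Lemma 4.5(ii). Given the measurements, the $G_p$ are independent and identically distributed.

Consider the events "all agents are truthful in attempt $p$, and $G_p\le p$". They are conditionally independent, and their conditional probabilities have a limit of at least $1/2$. Almost surely one of them occurs, and the corresponding attempt, if reached, never ends. Hence there is a last attempt $p^*$, and it never ends.

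An attempt containing a decoy ends almost surely. So attempt $p^*$ coincides with its unfiltered run.

Since $t_k-t_{k-1}\to\infty$, round $k$ of this attempt starts at $t_k$ for all large $k$. Eventually $\hat\theta(t)=\hat\theta_{k(t)}$, where $k(t)=\max\{k:t_k+N\le t\}$ and $t_{k(t)}/t\to1$. Apply Lemma 4.5(i) on each event $\{p^*=p\}$ and sum over $p$. ∎

### 4.3 Lower Bound for Arbitrary Algorithms

Throughout this subsection A2)–A4) hold. We consider any algorithm with privacy rate at most $c<\infty$, and assume $R_I(\theta)\le R<\infty$ on a nonempty open set $\Theta$. Draw $\theta$ from a smooth density $\varpi$ with compact support in $\Theta$.

The idea is to compare the true stream with a random adjacent stream in which the newest statistical information is masked. The budget must pay for whatever the messages reveal beyond that stream.

**Epochs** Fix $\rho>1$, an integer $L\ge2$ and $\lambda>0$. For epoch $s=0,1,\dots$, put $T=\rho^{sL}$ and $\tau_k=\lfloor\rho^kT\rfloor$ for $0\le k\le L$. Let $\mathcal T_0=\{1,\dots,\tau_0\}$ be the past. The epoch consists of the blocks $\mathcal T_k=\{\tau_{k-1}+1,\dots,\tau_k\}$, $1\le k\le L$. As $s\to\infty$, $|\mathcal T_k|/T\to\beta_k$, where $\beta_0=1$ and $\beta_k=\rho^k-\rho^{k-1}$.

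Suppressing the index $s$, define

$$\xi_k=\frac1{\sqrt T}\sum_{t\in\mathcal T_k}\Phi^{\rm T}(t)\psi(\omega(t)),\qquad X_k=\sum_{l=0}^k\xi_l,$$

$$\hat X_k=\mathbb E[X_k\mid\theta,\Pi(\tau_k)],\qquad e_k=\sqrt{\tau_k}\,(\hat\theta(\tau_k)-\theta).$$

**The adjacent stream** For each epoch, independently of everything else, draw $\zeta_1,\dots,\zeta_L\sim\mathcal N(0,\lambda^2I_r)$ and $u\sim\mathcal N(0,I_n)$. Put $\zeta_0=0$.

Let $\Xi(t)$ be independent $m\times m$ matrices with one nonzero entry, equal to $m$, at a uniformly random diagonal position. Thus $\mathbb E\,\Xi(t)=I$. For $t\in\mathcal T_k$ with $k\ge1$, set

$$\tilde Y(t)=Y(t)+T^{-1/2}\,\Xi(t)\Phi(t)\zeta_k,$$

omitting the added term if its $\ell_1$ norm exceeds $\delta_t$. Put $\tilde Y(1)=Y(1)$. Then $\tilde Y$ is always adjacent to $Y$. By A4), the probability of an omission in epoch $s$ tends to zero.

The algorithm is run on $Y$. Let $\theta_0=\theta-T^{-1/2}u$, and put

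$$\mathcal C_s=\big(\theta_0,\ (Y(t))_{t\le\tau_0},\ (\tilde Y(t))_{t\le\tau_L},\ \Pi(\tau_0)\big),\qquad \mathsf I_s=\mathsf I\big(u,\zeta;\Pi(\tau_L)\mid\mathcal C_s\big).$$

**Lemma 4.7** $\liminf_{s\to\infty}\mathsf I_s\le cL\ln\rho$.

*Proof* Let $\mathcal M_s(\cdot\mid\Pi(\tau_0),Y)$ be the conditional law of the messages of epoch $s$, given the earlier messages and the input $Y$. It involves $Y(t)$ only for $t\le\tau_L$.

The relative entropy between the laws of $\Pi(t)$ under adjacent inputs is at most $\varepsilon(t)$. Use the chain rule and average over $(Y,\tilde Y)$. For every $s_0$, this gives

$$\sum_{s<s_0}\mathbb E\,\mathsf D\big(\mathcal M_s(\cdot\mid\Pi(\tau_0),Y)\,\big\|\,\mathcal M_s(\cdot\mid\Pi(\tau_0),\tilde Y)\big)\le\varepsilon\big(\lfloor\rho^{s_0L}\rfloor\big).$$

In each term, the first argument is also the law of the epoch's messages given $(Y,u,\zeta,\mathcal C_s)$. The second argument is a function of $\mathcal C_s$. Among all such second arguments, the expected divergence is minimized by the conditional law given $\mathcal C_s$. The minimum is $\mathsf I(Y,u,\zeta;\Pi(\tau_L)\mid\mathcal C_s)\ge\mathsf I_s$. Divide by $s_0$ and let $s_0\to\infty$. ∎

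Let $\tilde\omega(t)=Y(t)-\Phi(t)A\theta_0$ on $\mathcal T_0$, and $\tilde\omega(t)=\tilde Y(t)-\Phi(t)A\theta_0$ on the epoch. The statistics

$$\Delta_k=\frac1{\sqrt T}\sum_{t\in\mathcal T_k}\Phi^{\rm T}(t)\psi(\tilde\omega(t)),\qquad 0\le k\le L,$$

are functions of $\mathcal C_s$. We compare them with the Gaussian model

$$\Delta_k=\beta_k(Au+\zeta_k)+\xi_k,\qquad \xi_k\sim\mathcal N(0,\beta_kI),\tag{11}$$

in which $u$, the $\zeta_k$ and the $\xi_k$ are independent.

**Lemma 4.8** *As $s\to\infty$, $(u,\zeta,\xi,\Delta)$ converges in law to the model (11). Moreover, the conditional law of $(u,\zeta)$ given $\mathcal C_s$ approaches, in expected total variation, the posterior of (11) evaluated at $\Delta$.*

*Proof* The joint density of $(\theta_0,u)$ is $\varpi(\theta_0+T^{-1/2}u)$ times the standard normal density of $u$. At a cost of $o(1)$ in total variation, we may therefore take $\theta_0$ and $u$ independent and ignore omissions. Then, for $t\in\mathcal T_k$,

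$$\tilde\omega(t)=\omega(t)+T^{-1/2}\big(\Phi(t)Au+\Xi(t)\Phi(t)\zeta_k\big).$$

Put $\mu_k=Au+\zeta_k$. Taylor's formula, the law of large numbers and (2) give $\Delta_k=\beta_k\mu_k+\xi_k+o_P(1)$. The central limit theorem now gives the first claim.

The messages $\Pi(\tau_0)$ and the past of $\tilde Y$ are generated from the past of $Y$ by independent randomness. So conditioning $(u,\zeta)$ on $\mathcal C_s$ amounts to conditioning on $(\tilde\omega(t))_{t\le\tau_L}$.

Given $(u,\zeta)$, these vectors are independent, and each density is a finite mixture of translates of $f$. Let $\ell_t$ be the ratio of this density to $f$. Let $\mathbb E_f$ denote expectation when all $\tilde\omega(t)$ have density $f$. By (3), for fixed $(u,\zeta)$,

$$\ell_t=1+T^{-1/2}\mu_k^{\rm T}\Phi^{\rm T}(t)\psi(\tilde\omega(t))+\varrho_t,$$

where $\mathbb E_f\varrho_t=0$, $\mathbb E_f\varrho_t^2=O(T^{-2})$ and $\mathbb E_f|\ell_t-1|^3=O(T^{-3/2})$. Expanding the logarithm shows that $\mathcal L=\prod_t\ell_t$ satisfies $\ln\mathcal L=\ln\mathcal L^*+o_P(1)$ under $f$, where

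$$\mathcal L^*=\exp\sum_{k=0}^L\Big(\mu_k^{\rm T}\Delta_k-\frac{\beta_k}2\|\mu_k\|^2\Big)$$

is the likelihood ratio of (11).

The rest is the usual Bernstein–von Mises argument. The variable $\mathcal L\ge0$ has mean one and converges in law to a variable of mean one. It is therefore uniformly integrable. On $\{\|\Delta\|\le M\}$, $\mathcal L^*$ is bounded uniformly in $(u,\zeta)$. Let $P_0$ be the law of $(u,\zeta)$. Dominated convergence gives

$$\int\mathbb E_f\big[\,|\mathcal L-\mathcal L^*|\,\mathbf 1\{\|\Delta\|\le M\}\big]\,{\rm d}P_0\to0.$$

The $L^1$ distance between the two posteriors is at most $2\int|\mathcal L-\mathcal L^*|\,{\rm d}P_0\big/\int\mathcal L\,{\rm d}P_0$. The denominator is the marginal likelihood ratio of the observations. So the expected distance on $\{\|\Delta\|\le M\}$ tends to zero. Tightness of $\Delta$ completes the proof. ∎

**Passing to a limit** By Fatou's lemma, $\limsup_s\mathbb E\min\{e_k^{\rm T}We_k,M\}\le\sup_\Theta R_W$ for every $M$. In particular, the $e_k$ are tight. The variables $\xi_k$ and $\hat X_k$ have bounded fourth moments.

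Choose a subsequence along which $\mathsf I_s$ tends to its lower limit and $(u,\zeta,\xi,\Delta,\hat X,e)$ converges in law. We use the same letters for the limit. Second moments of $(\xi,\hat X)$ converge, and

$$\mathbb E[e_k^{\rm T}We_k]\le\sup_\Theta R_W\qquad\text{for all }W\ge0.\tag{12}$$

In the limit, put $K_k=\rho^{-k}\,\mathbb E[\hat X_k\hat X_k^{\rm T}]$ and $\tilde X_k=X_k-\hat X_k$.

**Lemma 4.9** (i) *$K_k$ is block diagonal with blocks of sizes $r_i$, and $0\le K_k\le I$. The vector $\tilde X_k$ has covariance $P_k=\rho^k(I-K_k)$ and, for $k<L$, is uncorrelated with $\xi_{k+1}$.*

(ii) *$A^{\rm T}K_kA>0$ and $\mathbb E[e_ke_k^{\rm T}]\ge(A^{\rm T}K_kA)^{-1}$.*

*Proof* (i) We argue before the limit. Given $\theta$, the agents' inputs (stream and seed) are independent. Each message is a function of one input and the earlier messages. By induction over the messages, the inputs remain independent given $(\theta,\Pi(\tau_k))$. For the blocks of two different agents $i$ and $i'$, it follows that

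$$\mathbb E[\hat X_{k,i}\hat X_{k,i'}^{\rm T}]=\mathbb E[X_{k,i}X_{k,i'}^{\rm T}]=0.$$

The formula for $P_k$ follows from the orthogonality of conditional expectation and ${\rm Cov}(X_k)\to\rho^kI$. Finally, $\xi_{k+1}$ is centered and independent of $(\theta,X_k,\Pi(\tau_k))$.

(ii) Let $\phi$ be smooth with compact support. Before the limit, the score of the data up to $\tau_k$ is $\sqrt TA^{\rm T}X_k$. Integrating by parts in $\theta$, with the data and seeds fixed, gives

$$\sqrt{\tau_k}\;\mathbb E\nabla\phi(e_k)=\sqrt T\;\mathbb E[\phi(e_k)A^{\rm T}X_k]+O(1).$$

The last term is bounded by $\sup|\phi|\int\|\nabla\varpi\|$. Since $e_k$ is a function of $(\theta,\Pi(\tau_k))$, we may replace $X_k$ by $\hat X_k$. In the limit,

$$\mathbb E\nabla\phi(e_k)=\mathbb E[\phi(e_k)\Gamma_k],\qquad \Gamma_k=\rho^{-k/2}A^{\rm T}\hat X_k.$$

By (12), $e_k$ is square integrable. Approximating linear functions by smooth cutoffs thus gives $\mathbb E[\Gamma_ke_k^{\rm T}]=I$. As $\mathbb E[\Gamma_k\Gamma_k^{\rm T}]=A^{\rm T}K_kA$, the matrix Cauchy–Schwarz inequality proves (ii). ∎

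Define $\Psi_\rho(x)=\ln\dfrac{1-x/\rho}{1-x}$ on $[0,1)$, and $\Psi_\rho(1)=\infty$. This function is nonnegative, increasing and convex.

**Lemma 4.10** *If $\lambda$ is large enough, depending only on $\rho$, $L$ and the model, then*

$$\sum_{k=1}^{L-1}{\rm tr}\,\Psi_\rho(K_k)\le(2c-n)L\ln\rho+C_\rho,$$

*where $C_\rho$ does not depend on $L$.*

*Proof* *Step 1: Information in the limit.* Write $\Pi=\Pi(\tau_L)$. Then

$$\mathsf I_s=\mathsf I(u;\Pi\mid\mathcal C_s)+\mathsf I(\zeta;\Pi\mid\mathcal C_s,u).$$

The vector $\hat u=\sqrt T(\hat\theta(\tau_L)-\theta_0)$ is a function of $(\mathcal C_s,\Pi)$, and its limit is $u+\rho^{-L/2}e_L$. Let $\mathcal N(B\Delta,P)$ be the posterior of $u$ in (11), and put $\bar u=u-B\Delta$. Let $\bar u'$ be drawn from the conditional law of $\bar u$ given $\mathcal C_s$, conditionally independently of $\Pi$. By data processing,

$$\mathsf I(u;\Pi\mid\mathcal C_s)\ge\mathsf D\big({\rm Law}(\bar u,\Delta,\hat u)\,\big\|\,{\rm Law}(\bar u',\Delta,\hat u)\big).$$

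By Lemma 4.8, the second law converges to $\mathcal N(0,P)\otimes{\rm Law}(\Delta,\hat u)$. By lower semicontinuity, the lower limit is at least $\mathsf I(\bar u;\Delta,\hat u)\ge\mathsf I(u;\hat u\mid\Delta)$.

The same argument applies to the second term. Indeed, $\hat X$ is a function of $(\mathcal C_s,u,\Pi)$. Also, Lemma 4.8 implies that the law of $\zeta$ given $(\mathcal C_s,u)$ approaches its Gaussian law given $(u,\Delta)$. With Lemma 4.7, the limit variables satisfy

$$cL\ln\rho\ge\mathsf I(u;\hat u\mid\Delta)+\mathsf I(\zeta;\hat X\mid u,\Delta).\tag{13}$$

Below, $o_\lambda(1)$ denotes quantities determined by (11) that vanish as $\lambda\to\infty$.

*Step 2: The parameter part.* In (11), the covariance of $u$ given $\Delta$ tends to $(I+J)^{-1}$ as $\lambda\to\infty$. By (12), $\mathbb E\|u-\hat u\|^2\le\rho^{-L}R$. The maximum-entropy bound gives

$$\mathsf I(u;\hat u\mid\Delta)\ge\frac{nL}2\ln\rho-\frac12\ln\det(I+J)-\frac n2\ln\frac Rn-o_\lambda(1).\tag{14}$$

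*Step 3: The noise part.* Given $(u,\Delta)$, the vector $\xi_0$ is known, and $\zeta$ and $(X_1,\dots,X_L)$ determine each other. The vectors $\xi_1,\dots,\xi_L$ are conditionally independent and Gaussian, with covariances tending to $\beta_kI$ as $\lambda\to\infty$. Hence

$$\mathsf I(\zeta;\hat X\mid u,\Delta)\ge\frac r2\sum_{k=1}^L\ln(2\pi{\rm e}\beta_k)-\mathsf h(X_1,\dots,X_L\mid\hat X)-o_\lambda(1).$$

Apply the chain rule backwards in time, using $X_{k+1}-\hat X_k=\tilde X_k+\xi_{k+1}$:

$$\mathsf h(X_1,\dots,X_L\mid\hat X)\le\frac r2\ln(2\pi{\rm e}\rho^L)+\sum_{k=1}^{L-1}\mathsf h\big(\tilde X_k\mid\tilde X_k+\xi_{k+1}\big).$$

By Lemma 4.9(i), linear regression and the maximum-entropy bound, the $k$th summand is at most

$$\tfrac12\ln\det\big(2\pi{\rm e}\,\beta_{k+1}P_k(P_k+\beta_{k+1}I)^{-1}\big).$$

A singular $P_k$ would contradict (13). Since $\beta_{k+1}=\rho^k(\rho-1)$, we have

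$$I+\beta_{k+1}P_k^{-1}=\rho\,(I-K_k/\rho)(I-K_k)^{-1}.$$

Collecting terms gives

$$\mathsf I(\zeta;\hat X\mid u,\Delta)\ge\frac12\sum_{k=1}^{L-1}{\rm tr}\,\Psi_\rho(K_k)+\frac r2\ln(1-1/\rho)-o_\lambda(1).\tag{15}$$

Choose $\lambda$ so that the two $o_\lambda(1)$ terms add up to at most one, and combine (13)–(15). ∎

**Theorem 4.11** *Suppose A2)–A4) hold. Let an algorithm have privacy rate at most $c<\infty$, and let $R_I$ be bounded on a nonempty open set $\Theta$. Then there is an admissible $Q$ with $c(Q)\le c$ such that*

$$\sup_{\theta\in\Theta}R_W(\theta)\ge{\rm tr}\big(WF(Q)^{-1}\big)\qquad\text{for all }W\ge0.$$

*Proof* Let $K$ be the average of $K_1,\dots,K_{L-1}$. Both ${\rm tr}\,\Psi_\rho(K)$ and ${\rm tr}(W(A^{\rm T}KA)^{-1})$ are convex in $K$. Lemmas 4.9 and 4.10 and (12) therefore give

$${\rm tr}\,\Psi_\rho(K)\le\frac{(2c-n)L\ln\rho+C_\rho}{L-1},\qquad {\rm tr}\big(W(A^{\rm T}KA)^{-1}\big)\le\sup_\Theta R_W\quad(W\ge0).$$

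Taking $W=I$ shows that $A^{\rm T}KA\ge I/R$. Thus the block diagonal matrices $0\le K\le I$ that satisfy the second family of inequalities form a compact set.

Let $L\to\infty$ along a convergent subsequence. This gives $K^{(\rho)}$ in that set with

$${\rm tr}\,\Psi_\rho(K^{(\rho)})\le(2c-n)\ln\rho.$$

Now let $\rho\downarrow1$ along a sequence on which $K^{(\rho)}$ converges to some $K^*$. The increasing functions $\Psi_\rho(x)/\ln\rho$ converge to $x/(1-x)$, locally uniformly on $[0,1)$. Hence $K^*<I$ and ${\rm tr}(K^*(I-K^*)^{-1})\le2c-n$.

Take $Q=K^*(I-K^*)^{-1}$. Then $F(Q)=A^{\rm T}K^*A$ and $c(Q)\le c$. ∎

### 4.4 The Exact Tradeoff

By Theorems 4.2, 4.6 and 4.11, every algorithm with finite privacy rate and bounded risk on $\Theta$ is matched by a single DP-LF algorithm. That algorithm has no larger privacy rate, and no larger worst-case risk for any weight matrix. It remains to optimize over $Q$.

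**Theorem 4.12** *Suppose A1)–A4) hold and $\Theta\subseteq\mathbb R^n$ is nonempty and open. Consider all algorithms with privacy rate at most $c<\infty$.*

(i) *If $c\le n/2$, every such algorithm has $\sup_\Theta R_I=\infty$.*

(ii) *If $c>n/2$, the least value of $\sup_\Theta R_I$ is $R^*(c)$ in (1). A DP-LF algorithm attains this value at every $\theta\in\mathbb R^n$.*

*Proof* An admissible $Q$ is nonzero, so $c(Q)>n/2$. Theorem 4.11 then gives (i).

For (ii), the three theorems show that the optimal value is the minimum of ${\rm tr}\,F(Q)^{-1}$ over admissible $Q$ with ${\rm tr}\,Q\le2c-n$. This minimum exists by compactness. By continuity, it equals the infimum over $Q>0$ under the same trace constraint.

For $Q>0$, we have $F(Q)=A^{\rm T}(I+Q^{-1})^{-1}A$. The Gauss–Markov theorem gives

$${\rm tr}\,F(Q)^{-1}=\min_{\sum_iB_iA_i=I}\ \sum_i\Big(\|B_i\|_F^2+{\rm tr}\big(B_iQ_i^{-1}B_i^{\rm T}\big)\Big).$$

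Since $\|B_i\|_*\le\|B_iQ_i^{-1/2}\|_F\|Q_i^{1/2}\|_F$, the Cauchy–Schwarz inequality yields

$$\sum_i{\rm tr}\big(B_iQ_i^{-1}B_i^{\rm T}\big)\ge\frac{\big(\sum_i\|B_i\|_*\big)^2}{2c-n}.$$

Equality is approached by $Q_i=\vartheta\,(B_i^{\rm T}B_i+\epsilon I)^{1/2}$ as $\epsilon\downarrow0$, with $\vartheta$ chosen so that ${\rm tr}\,Q=2c-n$. Interchanging the two infima gives (1). ∎

**Remark 4.13** The scale $t^{-1/2}$ in A4) cannot be lowered. Suppose the radii are finite and $\sqrt t\,\delta_t\to0$. Since $\psi$ is Lipschitz, $a(t)$ has sensitivity $O(t^{-1}\sum_{\tau\le t}\delta_\tau)=o(t^{-1/2})$.

Release $a(t)$ at the times $\lceil\rho^k\rceil$ with Laplace noise of scale $\epsilon t^{-1/2}$, and multiply the result by $J^{-1}A^{\rm T}$. The $k$th release costs $o(1)$, so the privacy rate is zero. The risk is at most $\rho(1+2\epsilon^2)\,{\rm tr}\,J^{-1}$, which can be made arbitrarily close to the non-private bound.

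**Remark 4.14** One may instead protect each agent's stream separately, with its own rate. Changing the streams one after another shows that the rate of Definition 3.2 is at most the sum of these rates. By Theorem 4.2, our results therefore also give the exact tradeoff for that sum.

**Remark 4.15** The matrix $F(Q)^{-1}$ has the form of the privacy-preserving Cramér–Rao bound of [7], with measurement matrix $A$, unit noise information and Fisher privacy level $Q$. The results above show that the same matrices govern pure differential privacy for streams, and that level $Q$ costs exactly the rate $\frac12(n+{\rm tr}\,Q)$.

## 5 Examples

**Identical agents** Let $J_i=J/N$ and $A_i=(J/N)^{1/2}$. By symmetry and convexity, (1) is minimized at $B_i=(NJ)^{-1/2}$. Thus

$$R^*(c)={\rm tr}\,J^{-1}+\frac{N\,({\rm tr}\,J^{-1/2})^2}{2c-n}.$$

A trusted center corresponds to $N=1$ with the same $J$. The lower bound still applies to it under the original adjacency, because the stream $\tilde Y$ alters only one coordinate at each time. The absence of a trusted center therefore multiplies the excess variance by exactly $N$. For $N=n=1$, the optimal efficiency is $1-1/(2c)$.

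**A scalar parameter** For $n=1$, we maximize $\sum_iJ_iq_i/(1+q_i)$ subject to $\sum_iq_i=2c-1$. The solution is $q_i=\max\{\vartheta\sqrt{J_i}-1,0\}$ for a suitable $\vartheta$. Sufficiently weak sensors should send no data.

**The network of [5]** Take $N=5$, $n=2$ and

$$H_1=[1+\sin t,\ 0],\quad H_2=[1-\cos t,\ 0],\quad H_3=[0,\ 1+\cos t],$$

$$H_4=[1,\ 1-\sin t],\quad H_5=[1,\ 0.5\sin t].$$

Replace the uniform noise used there by standard Gaussian noise, so that A2) holds. Then

$$J=\begin{bmatrix}5&1\\1&25/8\end{bmatrix},\qquad {\rm tr}\,J^{-1}=\frac59.$$

A bounded risk is possible exactly when $c>1$. The choice $B_i=J^{-1}A_i^{\rm T}$ has $\sum_i\|B_i\|_*\approx1.817$, so

$$R^*(c)\le\frac59+\frac{3.31}{2c-2}.$$

A budget of $(31+o(1))\ln t$ thus brings the asymptotic variance within 10% of the centralized non-private optimum.

## 6 Conclusion

For the linear model under A1)–A4), with all messages public, we have determined the optimal asymptotic covariances at every finite privacy rate. A budget of $\frac n2\ln t$ pays for locating the parameter. A further $\frac12({\rm tr}\,Q)\ln t$ pays for following the agents' statistical fluctuations, and yields the covariance $F(Q)^{-1}$. Two questions are not settled here: the exact constant for the untruncated mean-square error, and the full region of individual privacy rates for heterogeneous agents.
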